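# Approximate Submodularity with Long-Range Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the guarantees for maximizing a monotone submodular function deteriorate when the errors in its approximate version are correlated over growing distances. In the model of Hassidim and Singer, errors on sets within Hamming distance $d$ may depend on each other arbitrarily. Under a cardinality constraint $k$, the ratio $1-1/e$ was known for $d\in O(\sqrt k)$. We determine the optimal ratio for all $d\in O(k)$, when $\log n\ll k\ll n$. With $\delta=d/2k$, it is $1-e^{\delta-1}/(1+\delta)$ for $\delta\le1$ and $1/(1+\delta)$ for $\delta\ge1$. For matroids of rank $k$, the optimal ratio follows the same curve until $d=k$, where it jumps from about $0.596$ to $0$. The matching lower bounds hold even for Gaussian noise of arbitrarily small fixed variance.

## 1 Introduction

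This paper is about how much independence is needed to optimize an approximately submodular function. Let $f:2^N\to\mathbb R_+$ be monotone submodular, with $|N|=n$. An algorithm sees only $\tilde f(S)=\xi_Sf(S)$. Each multiplier $\xi_S$ is fixed once, so repeating a query does not help. Two extremes are well understood.

- **Independent errors.** If the multipliers are i.i.d., the optimal ratio $1-1/e$ is achievable under a cardinality constraint [HS17, HS18] and under matroids of large rank [BCF+25].
- **Adversarial errors.** If the multipliers are arbitrary numbers in $[1-\epsilon,1+\epsilon]$, polynomially many queries cannot beat $n^{-1/2+o(1)}$ [HS17].

Hassidim and Singer also define a model between the two [HS17, Section 5.3; HS18, Appendix F.2].

**Definition.** *The noise is **$d$-correlated** if every $\xi_S$ has the same distribution $\mathcal D$, and $\xi_S,\xi_T$ are independent whenever $|S\triangle T|>d$.*

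They use it to show that their algorithms tolerate short-range correlation: $d\in O(1)$ for small $k$, and $d\in O(\sqrt k)$ for large $k$. We treat $d$ as the parameter of the problem and ask:

*What is the best approximation ratio as a function of the range of correlation?*

### 1.1 Our Contribution

The answer is given by the function

$$
\rho(\delta)=\begin{cases}1-\dfrac{e^{\delta-1}}{1+\delta},&0\le\delta\le1,\\[2mm] \dfrac1{1+\delta},&\delta\ge1.\end{cases}
$$

- **The optimal ratio under a cardinality constraint.** For $d\in O(k)$ it is $\rho(d/2k)$. Thus $1-1/e$ is achievable exactly when $d\in o(k)$, and a constant exactly when $d\in O(k)$. At $d=2k$ the errors on all feasible sets may be arbitrarily correlated, and the ratio is still $1/2$.
- **A discontinuity for matroids.** In the worst case over matroids of rank $k$, the optimal ratio is $\rho(d/2k)$ below $d=k$. Above $d=k$ no constant is achievable, with any number of queries.
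- **A sharp threshold for averaging.** The mean of $\tilde f$ over a product distribution is reliable once its vector of marginals is at $\ell_1$-distance a little over $d/2$ from every vertex of the cube. This holds even when almost every pair of samples lies within the range of correlation.

| $d/k$ | $0$ | $1/2$ | just below $1$ | just above $1$ | $2$ | $4$ |
|---|---|---|---|---|---|---|
| cardinality | $0.632$ | $0.622$ | $0.596$ | $0.596$ | $1/2$ | $1/3$ |
| matroid | $0.632$ | $0.622$ | $0.596$ | $0$ | $0$ | $0$ |

### 1.2 Technical Overview

Throughout, $\mathcal D$ does not depend on $n$, and $n$ is sufficiently large. The algorithms know $d$ but not $\mathcal D$. They need only that $\mathcal D$ has positive mean and finite variance, and that multipliers at distance above $d$ are uncorrelated. The lower bounds hold for every distribution in the following class, which includes all Gaussian and exponential distributions.

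**Definition.** *$\mathcal D$ has **full range** if it is a distribution on $J=(0,\infty)$ or $J=\mathbb R$ with a density that is continuous and positive on $J$.*

**Theorem.** *Let $k\in\omega(\log n)\cap o(n)$ and $d\in O(k)$. Under a cardinality constraint $k$ and $d$-correlated noise, a randomized polynomial-time algorithm achieves an expected ratio arbitrarily close to $\rho(d/2k)$. If $\mathcal D$ has full range, no algorithm making $2^k$ queries improves on this by a constant.*

**Theorem.** *Let $k\in\omega(\log n)\cap o(n)$ and fix $\gamma>0$. For $d\le(1-\gamma)k$, the same ratio is achievable under every matroid of rank $k$. If $d-k\to\infty$ and $\mathcal D$ has full range, no constant ratio is achievable for partition matroids of rank $k$.*

The first step is to find where the multilinear extension of $f$ can be estimated. Smoothing arguments normally look for many sets with independent errors. That approach stops at $d=k/2$ for subsets of a base: by the Plotkin bound, only $O(1)$ of them have pairwise distances above $(1/2+\gamma)k$. We instead consider two *negatively* correlated samples, which are far apart. The covariance of their errors is a polynomial in the correlation parameter, and analytic continuation carries the bound over to independent samples.

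The second step is to optimize while evaluating only points far from the vertices. This excludes both the origin, where continuous greedy starts, and integral solutions. At mass $\delta k$, a stationarity argument secures a $\delta/(1+\delta)$ fraction of the optimum. The remaining budget then shrinks the gap by a factor $e^{\delta-1}$. The difficulty is in coordinates that approach $1$ and stop contributing randomness. Under a cardinality constraint we replace that randomness with uniformly random elements. A matroid may have no room for them, so we hold these coordinates at $1/2$ and show that this costs nothing.

**Paper organization.** Section 2 proves the averaging bound and reduces optimization to one inequality. Sections 3 and 4 establish that inequality for cardinality and matroid constraints. Appendix A handles adaptive queries, Appendix B proves the lower bounds, and Appendix C discusses related work and the scope of the results.

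## 2 The Sampled Mean under Correlation

By rescaling $f$, assume that $\mathcal D$ has mean $1$, and denote its variance by $\sigma^2$. We delete loops from the matroid and assume $f(N)>0$. Let $O$ be an optimal base and $\mathtt{OPT}=f(O)$, so that $f(N)\le n\cdot\mathtt{OPT}$. Let $P$ be the matroid polytope and $Q$ the base polytope. We write $|\mathbf y|=\sum_iy_i$. Arithmetic is treated as exact, since polynomially many bits make the rounding errors negligible.

**Definition.** *For $\mathbf y\in[0,1]^N$, let $R\sim\mathbf y$ contain each $i$ independently with probability $y_i$. The **mean value**, **noisy mean value** and **depth** of $\mathbf y$ are*

$$
F(\mathbf y)=\mathbb E_{R\sim \mathbf y}f(R),\qquad \tilde F(\mathbf y)=\mathbb E_{R\sim \mathbf y}\tilde f(R),\qquad \operatorname{dep}(\mathbf y)=\sum_i\min\{y_i,1-y_i\}.
$$

Let $\Delta_i(\mathbf y)=F(\mathbf y\vee\mathbf 1_i)-F(\mathbf y)=(1-y_i)\partial_iF(\mathbf y)$, which lies in $[0,\mathtt{OPT}]$. We use the following standard facts [CCPV11]. The gradient of $F$ is non-negative and coordinatewise non-increasing, and $F$ is concave along non-negative directions. For $\mathbf x\le\mathbf y$ and $T\subseteq N$,

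$$
F(\mathbf y)-F(\mathbf x)\ge\langle\mathbf y-\mathbf x,\nabla F(\mathbf y)\rangle,\qquad F(\mathbf y\vee\mathbf 1_T)\le F(\mathbf y)+\langle\mathbf 1_T,\Delta(\mathbf y)\rangle.\tag{1}
$$

Finally, randomized pipage rounding turns any $\mathbf z\in P$ into an independent set of expected value at least $F(\mathbf z)$. It runs in polynomial time and never queries $f$.

**Lemma 2.1.** *For every $\eta\in(0,1)$ there is $c>0$ such that, whenever $d\le2(1-\eta)\operatorname{dep}(\mathbf y)$,*

$$
\mathbb E\big(\tilde F(\mathbf y)-F(\mathbf y)\big)^2\le\sigma^2f(N)^2\,e^{-c\operatorname{dep}(\mathbf y)}.
$$

*Proof.* Put $\varphi(S)=(\xi_S-1)f(S)$ and $V=\sigma^2f(N)^2$. Then $|\mathbb E\,\varphi(S)\varphi(T)|\le V$ for all $S,T$, and this expectation vanishes when $|S\triangle T|>d$.

Coordinates with $y_i\in\{0,1\}$ are deterministic, and we hold them fixed. On the others, expand $\varphi=\sum_U\hat\varphi(U)\prod_{i\in U}\chi_i$ in the orthonormal basis generated by

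$$
\chi_i(S)=\frac{\mathbb 1[i\in S]-y_i}{\sqrt{y_i(1-y_i)}}.
$$

We have $\hat\varphi(\emptyset)=\tilde F(\mathbf y)-F(\mathbf y)$. By Parseval's identity, $\sum_U\mathbb E\,\hat\varphi(U)^2\le V$.

For $t\in[0,1]$, couple $R,R'\sim\mathbf y$ as follows, independently across coordinates and independently of the noise. With probability $1-t$, the two bits of coordinate $i$ are independent. With probability $t$, they are $\mathbb 1[u<y_i]$ and $\mathbb 1[u>1-y_i]$ for a single uniform $u\in[0,1]$.

Let $m_i=\min\{y_i,1-y_i\}$. In the second case the bits differ with probability $2m_i$ and have covariance $-m_i^2$. Hence $\mathbb E\,\chi_i(R)\chi_i(R')=-t\beta_i$, where $\beta_i=m_i/(1-m_i)\le1$. Therefore

$$
G(t):=\mathbb E\,\varphi(R)\varphi(R')=\sum_U\mathbb E\big[\hat\varphi(U)^2\big]\prod_{i\in U}(-t\beta_i).
$$

The right side is a polynomial in $t$, of modulus at most $V$ on the complex unit disk. The quantity we wish to bound is $G(0)$.

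Let $t\in I=[1-\eta/2,\,1-\eta/4]$. The distance $|R\triangle R'|$ is a sum of independent indicators, with mean at least $(2-\eta)\operatorname{dep}(\mathbf y)$. Since $d$ is at most $1-\eta/2$ times this mean, the Chernoff bound gives

$$
|G(t)|\le V\Pr\big[|R\triangle R'|\le d\big]\le Ve^{-\eta^2\operatorname{dep}(\mathbf y)/8}.
$$

We now use the two-constants theorem [Ran95, Section 4.3]. If a polynomial has modulus at most $V$ on the unit disk and at most $\tau V$ on $I$, where $\tau\le1$, then its modulus at $0$ is at most $\tau^{\theta}V$. Here $\theta>0$ is the harmonic measure of $I$, seen from $0$, in the disk slit along $I$. It depends only on $\eta$, so we can take $c=\theta\eta^2/8$. □

The threshold $d/2$ is sharp. Suppose $\operatorname{dep}(\mathbf y)\le(1-\eta)d/2$. Then with probability $1-e^{-\Omega(d)}$ a sample lies within distance $d/2$ of the vertex nearest to $\mathbf y$, and all such sets may share one multiplier.

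**Deep points.** For the rest of Sections 2–4, fix $\epsilon\in(0,1)$, assume $k+d\in\omega(\log n)$, and define $\delta$ by

$$
\delta k=\frac d2+\epsilon\Big(k+\frac d2\Big).
$$

Then $1+\delta=(1+\epsilon)(1+d/2k)$. The function $(1+t)\rho(t)$ is non-decreasing, so

$$
\rho(\delta)\ge\rho(d/2k)/(1+\epsilon).\tag{2}
$$

Call $\mathbf y$ **deep** if $\operatorname{dep}(\mathbf y)\ge\frac d2+\frac\epsilon2(k+\frac d2)$. Every point of depth $\delta k-o(k+d)$ is deep. By Lemma 2.1, the mean squared error at a fixed deep point is $n^{-\omega(1)}f(N)^2$.

An algorithm chooses its points after seeing some of the noise, so a bound for fixed points does not suffice. The next lemma, proved in Appendix A, closes this gap.

**Lemma 2.2.** *Suppose $\frac12\mathbf 1_N$ is deep. Consider a deterministic procedure that receives a number $B$ and then adaptively requests $F$ at polynomially many deep points. Using $\tilde f$, one can supply $B$ and the answers in polynomial time so that, with probability $1-O(1/n)$, we have $f(N)/16<B\le f(N)$ and every answer has error at most $\mathtt{OPT}/n^4$.*

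We call such answers *accurate*. Both algorithms are built on a subroutine of the following kind.

**Definition.** *An **$\alpha$-probe** is a polynomial-time procedure that takes $\mathbf b\in Q$ and deterministically requests $F$ at deep points. It returns a vector $\mathbf g$ and a distribution over points $\mathbf z\in P$. Whenever the answers are accurate, $\|\mathbf g\|_\infty\le2f(N)$ and*

$$
\mathbb E\,F(\mathbf z)\ge\alpha\,\mathtt{OPT}-\langle\mathbf 1_O-\mathbf b,\mathbf g\rangle-O(\mathtt{OPT}/n).\tag{3}
$$

**Lemma 2.3.** *If $\frac12\mathbf 1_N$ is deep, an $\alpha$-probe yields a polynomial-time algorithm of expected ratio $\alpha-O(1/n)$.*

*Proof.* We use online gradient ascent [Zin03]. Let $T=n^6$ and $\lambda=1/(B\sqrt T)$, and start from any $\mathbf b_1\in Q$. In round $j$, probe $\mathbf b_j$ to obtain $\mathbf g_j$ and $\mathbf z_j$. Let $\mathbf b_{j+1}$ be the Euclidean projection of $\mathbf b_j+\lambda\mathbf g_j$ onto $Q$, which is computable in polynomial time [Fuj05]. At the end, round $\mathbf z_j$ for a uniformly random $j\in[T]$.

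Condition on the event of Lemma 2.2. Projection does not increase the distance to $\mathbf 1_O$, so

$$
\|\mathbf b_{j+1}-\mathbf 1_O\|^2\le\|\mathbf b_j-\mathbf 1_O\|^2-2\lambda\langle\mathbf 1_O-\mathbf b_j,\mathbf g_j\rangle+4\lambda^2nf(N)^2.
$$

Summing over $j$ gives

$$
\frac1T\sum_j\langle\mathbf 1_O-\mathbf b_j,\mathbf g_j\rangle\le\frac n{2\lambda T}+2\lambda nf(N)^2=O\Big(\frac{nf(N)}{\sqrt T}\Big)=O(\mathtt{OPT}/n).
$$

Averaging (3) over the rounds completes the proof. □

## 3 The Padded Probe for Cardinality Constraints

In this section $k+d\in o(n)$, so $\frac12\mathbf 1_N$ is deep. We make a point deep by *padding* it with about $p$ uniformly random elements:

$$
\mathbf x^{p}=\mathbf x+\frac pn(\mathbf 1_N-\mathbf x).
$$

**Claim 3.1.** *If $|\mathbf x|\le k$ and $0\le p\le n/4$, then $|\mathbf x^p|\le|\mathbf x|+p$ and $\operatorname{dep}(\mathbf x^p)\ge\operatorname{dep}(\mathbf x)+p-9kp/n$.*

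*Proof.* The first bound is immediate. At most $4k$ coordinates of $\mathbf x$ exceed $1/4$, and each loses depth at most $p/n$. Every other coordinate stays at most $1/2$ and gains $(1-x_i)p/n$. These gains total at least $(n-5k)p/n$. □

The probe is given below. Its estimates of $\Delta_i(\mathbf y)$ come from requesting $F(\mathbf y)$ and $F(\mathbf y\vee\mathbf 1_i)$.

> **Algorithm 1** PADDED-PROBE
>
> **Input:** $\mathbf b\in Q$
>
> 1. Set $\theta=\min\{\delta,1\}$, $\ x_i=\min\{\theta b_i,\frac12\}$, $\ p=\delta k-|\mathbf x|$ and $\mathbf y=\mathbf x^p$.
> 2. If $\delta\ge1$, let $\mathbf z=\mathbf y/\delta$ with probability $\frac\delta{1+\delta}$ and $\mathbf z=\mathbf x$ otherwise. Return $\mathbf z$ and the estimate $\mathbf g$ of $\frac1{1+\delta}\Delta(\mathbf y)$.
> 3. If $\delta<1$, repeat the following $m=\lfloor(1-\delta)k\rfloor$ times. Among the $i$ with $x_i<1$, choose one maximizing the estimate of $\Delta_i(\mathbf x^p)$. Set $p\leftarrow p+x_i$, and then $x_i\leftarrow1$.
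> 4. Return $\mathbf z=\mathbf x^p$ and the estimate $\mathbf g$ of $\frac{\kappa\delta}{1+\delta}\Delta(\mathbf y)$, where $\kappa=(1-1/k)^m$ and $\mathbf y$ is the point from step 1.

When step 3 commits to an element, it moves the element's old mass into the padding. This restores the lost depth, and the whole step costs exactly one unit of budget.

**Lemma 3.2.** PADDED-PROBE *is an $\alpha$-probe with $\alpha\ge(1-o(1))\rho(\delta)$.*

*Proof.* All coordinates of $\mathbf x$ stay in $[0,\frac12]\cup\{1\}$, and $\operatorname{dep}(\mathbf x)+p=\delta k$ throughout. The quantity $|\mathbf x|+p$ starts at $\delta k$ and grows by one in each repetition of step 3. Thus $|\mathbf x|\le k$ at all times, and $\mathbf z\in P$. By Claim 3.1 every requested point has depth at least $\delta k-o(k)-\frac12$, so it is deep.

Let $\mathbf x$ and $\mathbf y$ be as in step 1. We have $\theta b_i(1-x_i)\le x_i$, both when $x_i=\theta b_i$ and when $x_i=\frac12$. Since $\mathbf y\ge\mathbf x$, (1) gives

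$$
\theta\langle\mathbf b,\Delta(\mathbf y)\rangle\le\langle\mathbf x,\nabla F(\mathbf y)\rangle\le\langle\mathbf x,\nabla F(\mathbf x)\rangle\le F(\mathbf x).
$$

Write $\Gamma=\langle\mathbf 1_O-\mathbf b,\Delta(\mathbf y)\rangle$. Applying (1) again,

$$
\mathtt{OPT}\le F(\mathbf y)+\langle\mathbf 1_O,\Delta(\mathbf y)\rangle\le F(\mathbf y)+F(\mathbf x)/\theta+\Gamma.\tag{4}
$$

Suppose $\delta\ge1$. Concavity gives $F(\mathbf y/\delta)\ge F(\mathbf y)/\delta$, and so

$$
\mathbb E\,F(\mathbf z)\ge\frac{F(\mathbf y)+F(\mathbf x)}{1+\delta}\ge\frac{\mathtt{OPT}-\Gamma}{1+\delta}.
$$

Suppose $\delta<1$. Since $F(\mathbf x)\le F(\mathbf y)$, (4) gives $\mathtt{OPT}-F(\mathbf y)\le(\mathtt{OPT}+\delta\Gamma)/(1+\delta)$. Each repetition of step 3 replaces the current padded point $\mathbf v$ by a point that dominates $\mathbf v\vee\mathbf 1_i$. By (1), it increases $F$ by at least $(\mathtt{OPT}-F(\mathbf v))/k-4\,\mathtt{OPT}/n^4$. Hence

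$$
F(\mathbf z)\ge\Big(1-\frac\kappa{1+\delta}\Big)\mathtt{OPT}-\frac{\kappa\delta}{1+\delta}\Gamma-O(\mathtt{OPT}/n^3).
$$

In this case $d<2k$, so $k\to\infty$ and $\kappa\le e^{\delta-1}+o(1)$.

In both cases, replacing $\Delta(\mathbf y)$ by its estimate changes $\Gamma$ by $O(\mathtt{OPT}/n^3)$, which proves (3). The bound on $\|\mathbf g\|_\infty$ follows from $\Delta_i\le\mathtt{OPT}$. □

**Theorem 3.3.** *Let $k+d\in\omega(\log n)\cap o(n)$ and fix $\epsilon>0$. Under $d$-correlated noise, a randomized polynomial-time algorithm returns $S$ with $|S|\le k$ and*

$$
\mathbb E\,f(S)\ge(1-\epsilon)\,\rho(d/2k)\,\mathtt{OPT}.
$$

*Proof.* Combine Lemmas 2.3 and 3.2 with (2). The additive loss $O(1/n)$ is $o(\rho(\delta))$, because $\rho(\delta)\in\Omega(k/(k+d))$. □

## 4 Approximation Algorithm for Matroids

Let the matroid have rank $k$, with $d\le(1-\gamma)k$. We may assume $\epsilon\le\gamma/3$. Then $\delta\le\frac12$, and $\frac12\mathbf 1_N$ is deep because $n\ge k$. All the depth will now come from $\mathbf b$ itself.

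Given $\mathbf b\in Q$, call $i$ **heavy** if $b_i>\frac34$ and **light** otherwise. Let $H$ be the set of heavy elements, and let $\mathbf h=\frac12\mathbf 1_H$. For $t\in[\delta,1]$ define

$$
x_i(t)=\begin{cases}\frac12,&i\in H,\\ 1-(1-\delta b_i)e^{-(t-\delta)b_i},&i\notin H,\end{cases}
\qquad
c_i(t)=\begin{cases}0,&i\in H,\\ \Delta_i(\mathbf x(t)),&i\notin H.\end{cases}
$$

Put $\beta=e^{\delta-1}/(1+\delta)=1-\rho(\delta)$, and note that $\frac1e\le\beta\le\frac12$. Let $\mu$ be the measure on $[\delta,1]$ with density $e^{t-1}$ and an additional atom of mass $\delta\beta$ at $\delta$. Direct integration gives

$$
\int d\mu=1-\beta,\qquad\int t\,d\mu=\beta.\tag{5}
$$

> **Algorithm 2** MATROID-PROBE
>
> **Input:** $\mathbf b\in Q$
>
> 1. Estimate $\mathbf c(t)$ on a grid of mesh $n^{-4}$ starting at $\delta$.
> 2. Return $\mathbf z=\mathbf b$ and the estimate $\mathbf g$ of $\int\mathbf c(t)\,d\mu(t)$ obtained by rounding $t$ down to the grid.

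**Claim 4.1.** *For all $t\in[\delta,1]$ we have $\operatorname{dep}(\mathbf x(t))\ge\delta k$ and $(1-t)\mathbf h+t\,\mathbf x(1)\le\mathbf x(t)\le\mathbf b$.*

*Proof.* A heavy coordinate has depth $\frac12\ge\delta b_i$. For a light coordinate, put $v=\delta b_i\le\frac38$. Then $x_i(t)\ge v$, and

$$
1-x_i(t)\ge(1-v)e^{v-b_i}\ge(1-v^2)e^{-3/4}>0.4>v.
$$

Summing over coordinates gives depth at least $\delta|\mathbf b|=\delta k$.

The remaining inequalities are clear on $H$. For light $i$,

$$
x_i(t)\le x_i(1)\le1-(1-\delta b_i)\big(1-(1-\delta)b_i\big)\le b_i.
$$

The function $x_i(t)-t\,x_i(1)$ is concave and is non-negative at $t=\delta$ and $t=1$. Hence it is non-negative in between. □

Write $F_t=F(\mathbf x(t))$. The vector $\mathbf c(t)$ ignores the heavy elements of $O$, and the next lemma bounds what this misses.

**Lemma 4.2.** *For all $t\in[\delta,1]$,*

$$
\mathtt{OPT}\le F_t+\langle\mathbf 1_O,\mathbf c(t)\rangle+(1-t)F(\mathbf h)+2t\big(F(\mathbf b)-F_1\big).
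$$

*Proof.* Let $K(\mathbf x)=F(\mathbf x\vee\mathbf 1_{O\setminus H})$. This is the multilinear extension of a monotone submodular function. For every $\mathbf x$, submodularity gives

$$
\mathtt{OPT}-K(\mathbf x)\le K(\mathbf x\vee\mathbf 1_H)-K(\mathbf x)\le F(\mathbf x\vee\mathbf 1_H)-F(\mathbf x).
$$

At $\mathbf x=\mathbf h$, the right side is at most $F(\mathbf h)$ by concavity. At $\mathbf x=\mathbf x(1)$, it is at most $2(F(\mathbf b)-F_1)$, again by concavity, because $\mathbf b$ dominates the midpoint of $\mathbf x(1)$ and $\mathbf x(1)\vee\mathbf 1_H$.

By Claim 4.1 and the concavity of $K$ along $\mathbf x(1)-\mathbf h\ge0$,

$$
K(\mathbf x(t))\ge(1-t)K(\mathbf h)+tK(\mathbf x(1))\ge\mathtt{OPT}-(1-t)F(\mathbf h)-2t\big(F(\mathbf b)-F_1\big).
$$

Finally, (1) gives $K(\mathbf x(t))\le F_t+\langle\mathbf 1_O,\mathbf c(t)\rangle$. □

**Lemma 4.3.** MATROID-PROBE *is a $\rho(\delta)$-probe.*

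*Proof.* By Claim 4.1, the requested points have depth at least $\delta k-\frac12$, so they are deep. Let $\mathbf g^\star=\int\mathbf c\,d\mu$. Each $c_i$ is non-increasing with values in $[0,\mathtt{OPT}]$, so $\|\mathbf g-\mathbf g^\star\|_\infty=O(\mathtt{OPT}/n^4)$. It therefore suffices to prove (3) for $\mathbf g^\star$.

For light $i$ we have $x_i'(t)=b_i(1-x_i(t))$, and hence $\frac{d}{dt}F_t=\langle\mathbf b,\mathbf c(t)\rangle$. Also, (1) gives $F_\delta\ge F(\mathbf h)+\delta\langle\mathbf b,\mathbf c(\delta)\rangle$. Consequently

$$
\begin{aligned}
\int\big(F_t+\langle\mathbf b,\mathbf c(t)\rangle\big)\,d\mu
&=F_1-e^{\delta-1}F_\delta+\delta\beta\big(F_\delta+\langle\mathbf b,\mathbf c(\delta)\rangle\big)\\
&=F_1-\beta\big(F_\delta-\delta\langle\mathbf b,\mathbf c(\delta)\rangle\big)\\
&\le F_1-\beta F(\mathbf h).
\end{aligned}
$$

Integrating Lemma 4.2 against $\mu$ and using (5), we obtain

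$$
\rho(\delta)\,\mathtt{OPT}\le\langle\mathbf 1_O-\mathbf b,\mathbf g^\star\rangle+F_1+(1-3\beta)F(\mathbf h)+2\beta\big(F(\mathbf b)-F_1\big).
$$

Since $\frac13<\beta\le\frac12$ and $F(\mathbf b)\ge F_1$, the last three terms sum to at most $F(\mathbf b)$. □

Lemmas 2.3 and 4.3, together with (2), give the result.

**Theorem 4.4.** *Fix $\epsilon,\gamma>0$. Consider a matroid of rank $k\in\omega(\log n)$ and $d$-correlated noise with $d\le(1-\gamma)k$. A randomized polynomial-time algorithm returns an independent set $S$ with*

$$
\mathbb E\,f(S)\ge(1-\epsilon)\,\rho(d/2k)\,\mathtt{OPT}.
$$

## A Adaptive Queries

We round every estimate to a randomly shifted grid, a device from [SZ99, ILPS22]. With high probability, the procedure then follows a path that does not depend on the noise.

*Proof of Lemma 2.2.* Let $q$ bound the number of requests, and put $L=q^3n^{13}$. Let $\hat F(\mathbf y)$ be the average of $\tilde f$ over $L$ fresh samples $R\sim\mathbf y$. For a deep $\mathbf y$ chosen independently of the noise, Lemma 2.1 gives

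$$
\mathbb E\big(\hat F(\mathbf y)-F(\mathbf y)\big)^2\le\Big(\frac{1+\sigma^2}L+n^{-\omega(1)}\Big)f(N)^2=O\big(f(N)^2/L\big).\tag{6}
$$

Let $B$ be the largest integer power of $2$ not exceeding $\frac12\hat F(\frac12\mathbf 1_N)$, or $1$ if that estimate is not positive. We have $F(\frac12\mathbf 1_N)\in[f(N)/2,f(N)]$. By (6), with probability $1-O(1/n)$ the number $B$ is one of the four powers of $2$ in $(f(N)/16,f(N)]$.

Put $\tau=B/n^5$, and draw independent uniform $u_1,\dots,u_q\in[0,1]$. Answer the $j$th request $\mathbf y$ by rounding $\hat F(\mathbf y)$ down to the grid $\tau(u_j+\mathbb Z)$.

For each of the four possible values of $B$, define an *ideal run* that uses this value and rounds $F$ instead of $\hat F$. Its answers have error at most $\tau\le\mathtt{OPT}/n^4$. Its $j$th request $\mathbf y_j$ is determined by $u_1,\dots,u_{j-1}$, so it is independent of the noise and of $u_j$.

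Let $\zeta=1/(nq)$. The probability that $F(\mathbf y_j)$ lies within $\zeta\tau$ of the $j$th grid is at most $2\zeta$. By (6) and Markov's inequality,

$$
\Pr\big[|\hat F(\mathbf y_j)-F(\mathbf y_j)|>\zeta\tau\big]=O(q^2n^{12}/L)=O(\zeta).
$$

Take a union bound over $j$ and the four ideal runs. With probability $1-O(1/n)$, none of these events occurs. In that case, by induction on $j$, the actual run coincides with the ideal run for the actual value of $B$. □

## B Information Theoretic Lower Bounds

In both constructions, all dependence is confined to a single family $\mathcal B$ of sets, of diameter at most $d$. The multipliers outside $\mathcal B$ are i.i.d. and independent of everything else. The bounds therefore hold even if $d$-correlation is strengthened to require independence between any two families at distance above $d$.

On $\mathcal B$, the noise makes many decoy elements look optimal. The following lemma lets us do this while keeping every marginal exactly $\mathcal D$.

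**Lemma B.1.** *Let $\mathcal D$ have full range, and fix $C\ge1$ and $\eta\in(0,\frac12)$. Let $(\lambda_S)_{S\in\mathcal B}$ be jointly distributed random variables in $[1/C,C]$ with $\max_S\mathbb E|\lambda_S-1|=o(1)$. Then there are multipliers $(\xi_S)_{S\in\mathcal B}$, each distributed as $\mathcal D$, such that on an independent event $\mathcal E$ of probability $1-2\eta$,*

$$
\xi_S=\xi\lambda_S\quad\text{for all }S\in\mathcal B.
$$

*Here $\xi$ is an independent random variable whose law depends only on $\mathcal D$ and $\eta$.*

*Proof.* Let $\pi$ be the density of $\mathcal D$ on $J$. Choose a compact $W\subset J$ of probability at least $1-\eta$, and draw $\xi$ from $\mathcal D$ conditioned on $W$. The density of $\xi\lambda_S$ vanishes outside the compact set $W'=[1/C,C]\cdot W\subset J$. At $v\in W'$ it is at most

$$
\frac{\pi(v)}{1-\eta}\ \mathbb E\left[\frac{\pi(v/\lambda_S)}{\lambda_S\,\pi(v)}\right].
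$$

The ratio inside the expectation is continuous on the compact set $W'\times[1/C,C]$, and it equals $1$ when $\lambda_S=1$. Its expectation is therefore $1+o(1)$, uniformly in $v$ and $S$. For large $n$ the density is thus at most $\pi/(1-2\eta)$. Hence there is a distribution $\mathcal D_S$ with

$$
\mathcal D=(1-2\eta)\operatorname{Law}(\xi\lambda_S)+2\eta\,\mathcal D_S.
$$

Set $\xi_S=\xi\lambda_S$ on $\mathcal E$, and draw $\xi_S$ from $\mathcal D_S$ otherwise. □

### B.1 Cardinality constraints

Fix a small $\eta\in(0,\frac12)$. Let $r=\lfloor d/2\rfloor$, $\ell=\lfloor\eta k\rfloor$ and $c=1/(k(k+r))$. Define

$$
w(j)=\begin{cases}1-\frac j{k+r},&j\le r,\\[1mm] \frac k{k+r}\left(1-\frac1k\right)^{j-r},&j\ge r.\end{cases}
$$

The decrements $w^-(j)=w(j)-w(j+1)$ are non-negative and non-increasing, and they satisfy

$$
w(j)/k=w^-(j)+c\,(r-j)_+.\tag{7}
$$

For $0\le a\le\min\{s,k\}$, put

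$$
u(s,a)=\Big(1-\frac{(a-\ell)_+}k\Big)\,w\big(s-(a-\ell)_+\big)+c\,(\ell-a)_+(r-s)_+,
$$

$$
\Psi(s,a)=u(0,0)-\max\{u(s,a),\eta\}.
$$

For a set $O$ of size $k$, let $f_O(S)=\Psi(|S|,|S\cap O|)$. Finally, let $s^\star=r+k+k\ln(1/\eta)$.

**Claim B.2.** *The function $f_O$ is monotone submodular, with $f_O(\emptyset)=0$ and marginals at most $2/k$. Moreover:*

1. *$f_O(O)\ge1-\eta$.*
2. *If $s\le k$ and $a\le\ell$, then $\Psi(s,a)\le1-w(k)+\eta$.*
3. *If $s>r$, and either $a\le\ell$ or $s\ge s^\star$, then $\Psi(s,a)=\Psi(s,0)$.*
4. *If $s\le r$, then $\frac s{2(k+r)}\le\Psi(s,a)\le\frac{2s}k$.*

*Proof.* Write $j=s-(a-\ell)_+$. Adding an element outside $O$ decreases $u$ by

$$
\Big(1-\frac{(a-\ell)_+}k\Big)w^-(j)+c\,(\ell-a)_+\,\mathbb 1[s<r].
$$

Adding an element of $O$ decreases $u$ by

$$
\frac{w(j)}k+c\,(\ell-a-1)_+\,\mathbb 1[s<r],
$$

where we used (7) for the case $a<\ell$. Both expressions lie in $[0,2/k]$. Both are non-increasing as the set grows, since $s$, $a$ and $j$ can only increase. So $u(0,0)-u$ defines a monotone submodular function, and $f_O$ is its truncation at $u(0,0)-\eta$.

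Note that $1\le u(0,0)\le1+\eta$. Item 1 follows from $u(k,k)\le\ell/k\le\eta$. Item 2 follows from $u(s,a)\ge w(s)\ge w(k)$. For item 3, if $a\le\ell$ then $u(s,a)=w(s)$. If $s\ge s^\star$, then $u(s,a)\le w(s-k)\le\eta$ for every $a$.

The upper bound in item 4 follows from the bound on marginals. For the lower bound, build the set by adding the elements outside $O$ first. Each of the $s$ additions then decreases $u$ by at least $1/(k+r)$, and the truncation level is at least $\frac12$. □

**Theorem B.3.** *Let $\mathcal D$ have full range, let $k\in\omega(1)\cap o(n)$ and $d\in O(k)$, and fix $\epsilon>0$. For every randomized algorithm making at most $2^k$ queries, there are a monotone submodular function and $d$-correlated noise with distribution $\mathcal D$ such that, with probability at least $1-\epsilon$, the output has value at most $(\rho(d/2k)+\epsilon)\,\mathtt{OPT}$.*

*Proof.* We first define the noise for a fixed $O$. Let $A$ be a uniformly random superset of $O$ of size $M=\lceil\sqrt{nk}\,\rceil$. Let $\mathcal B=\{S:1\le|S|\le r\}$, which has diameter at most $d$. For $S\in\mathcal B$, put

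$$
\lambda_S=\frac{\Psi\big(|S|,\min\{|S\cap A|,k\}\big)}{f_O(S)}.
$$

By item 4, $\lambda_S\in[1/C,C]$ for any constant $C\ge4(k+r)/k$. Changing $a$ by one amounts to exchanging one element for another, so it changes $\Psi(s,a)$ by at most $2/k$. Hence

$$
\mathbb E|\lambda_S-1|\le C\,\frac{\mathbb E|S\cap(A\setminus O)|}{|S|}\le\frac{CM}n=o(1).
$$

Lemma B.1, with i.i.d. multipliers outside $\mathcal B$, now gives $d$-correlated noise with distribution $\mathcal D$.

Next choose $O$ uniformly at random and condition on $\mathcal E$. Define a *reference oracle* that answers $\xi\,\Psi(|S|,\min\{|S\cap A|,k\})$ on $\mathcal B$ and $\xi_S\Psi(|S|,0)$ elsewhere. By item 3, it differs from the actual oracle only on sets with $|S|<s^\star$ and $|S\cap O|>\ell$.

Condition further on $A$, on $\xi$, on the multipliers outside $\mathcal B$ and on the algorithm's coins. This determines the run against the reference oracle, while $O$ remains a uniform $k$-subset of $A$. For any fixed $S$ with $|S|<s^\star$,

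$$
\Pr\big[|S\cap O|>\ell\big]\le2^{s^\star}(k/M)^{\eta k}=e^{-\omega(k)},
$$

because $s^\star\in O(k)$ and $k/M\to0$.

Take a union bound over the queries of size below $s^\star$ in the reference run, and over its output. With probability $1-o(1)$, the two runs coincide and the output contains at most $\ell$ elements of $O$. By items 1 and 2, its ratio is then at most

$$
\frac{1-w(k)+\eta}{1-\eta}=\rho(d/2k)+O(\eta)+o(1).
$$

This happens with overall probability at least $1-2\eta-o(1)$, and hence with at least that probability for some fixed $O$. Taking $\eta$ small completes the proof. □

A cardinality constraint is a matroid, so Theorem B.3 shows that both Theorem 3.3 and Theorem 4.4 are tight.

### B.2 Matroids beyond $d=k$

**Theorem B.4.** *Let $\mathcal D$ have full range, let $k\le n/2$, and fix an integer $L\ge2$ and $\epsilon>0$. If $d\ge k+2L$, there is a partition matroid of rank $k$ with the following property. For every algorithm, with any number of queries, there are a monotone submodular function and $d$-correlated noise with distribution $\mathcal D$ such that the output has value at most $\mathtt{OPT}/L$ with probability at least $1-\epsilon$.*

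*Proof.* Let $E\subseteq N$ have size $n-k+1$. Call a set independent if it contains at most one element of $E$. For $a^\star\in E$, consider the budget-additive function

$$
f(S)=\min\big\{L,\ |S\cap E|+L\cdot\mathbb 1[a^\star\in S]\big\}.
$$

Then $\mathtt{OPT}=L$, and independent sets that miss $a^\star$ have value at most $1$.

The family $\mathcal B=\{S:1\le|S\cap E|<L\}$ has diameter less than $k+2L$. Let $A\subseteq E$ be a uniformly random set of size $\lceil\sqrt n\,\rceil$ containing $a^\star$. For $S\in\mathcal B$, set $\lambda_S=L/f(S)$ if $S$ meets $A$, and $\lambda_S=1$ otherwise. Then $\lambda_S\in[1,L]$. It differs from $1$ only if $S$ meets $A\setminus\{a^\star\}$, which has probability $O(L/\sqrt n)$. So Lemma B.1 applies.

On $\mathcal E$, the oracle answers a set $S\in\mathcal B$ with $\xi L$ if $S$ meets $A$, and with $\xi|S\cap E|$ otherwise. Outside $\mathcal B$, the function $f$ does not depend on $a^\star$. Thus, if $a^\star$ is chosen uniformly, it remains uniform in $A$ given $\mathcal E$, $A$ and the entire oracle. The output contains it with probability at most $2\eta+1/|A|$, which is below $\epsilon$ for small $\eta$. The same bound then holds for some fixed $a^\star$. □

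## C More related work

Averaging over nearby sets to remove persistent noise is due to Hassidim and Singer [HS17, HS18]. Huang et al. [HWYZ22] combine it with local search and indicate how to adapt their surrogate to $d$-correlated noise. Bhawalkar et al. [BCF+25] obtain $1-1/e-O(\epsilon)$ for matroids of rank $\Omega(\epsilon^{-1}\log^2(n/\epsilon))$ under independent noise.

Several of our tools come from elsewhere.

- The stationarity inequality (4) extends the argument of [HSK17]. Inequalities of the form (3) are the linearizations of [PA24].
- The path in Section 4 follows measured continuous greedy [FNS11]. The weights $e^{t-1}$ are those of non-oblivious optimization [FW14, ZDC+22].
- Bounding a power series at $0$ by its size on a short real interval is a classical technique; see [BEK99].
- For the uniform distribution, Lemma 2.1 reflects the fact that the Lovász theta bound for binary codes stays exponential in the Plotkin range. To our knowledge, the study of this weakness of the theta bound goes back to Samorodnitsky [Sam98].
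- Hiding an optimum from queries that have small intersection with it goes back to Nemhauser and Wolsey [NW78]. The function in Theorem B.4 generalizes the one in [HS18, Claim D.1].

### C.1 Comparison with previous work

We know of no earlier guarantee beyond $d\in O(\sqrt k)$, and no earlier lower bound that tracks $d$. The closest result for exact oracles is by Pedramfar and Aggarwal [PA27]. They show that $1/2$ is optimal when only bases may be queried, which agrees with $\rho(1)=1/2$. In our setting every set may be queried, but the noise can hide a neighborhood of any vertex. The hidden region in Theorem B.4 contains every independent set of positive value, and smoothing beyond it requires elements that the matroid cannot accommodate. This causes the jump at $d=k$.

Our guarantees hold in expectation and require $k+d\in\omega(\log n)$, so they do not subsume the results of [HS17, HS18] for small $k$. In the lower bounds the joint law of the noise depends on $f$, as it does in the adversarial bound of [HS17]. We do not claim these bounds for distributions with narrow bounded support. For $d\in\omega(k)$, Theorem 3.3 gives a ratio of about $2k/d$ and Theorem B.3 rules out every constant, but we do not determine the exact rate. For matroids, the window $k-o(k)\le d\le k+O(1)$ at the jump remains open.
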